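# On the Convergence Speed of Belief Propagation on Arbitrary Tanner Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider flooding belief propagation (BP) on a Tanner graph with variable degrees at most $J$ and check degrees between $2$ and $K$, where $J,K\ge3$. On a cycle-free neighborhood, the error probability of a bit after $l$ iterations is at least $2^{-O((J-1)^l)}$. For arbitrary graphs, the known bounds replace $J-1$ by $(J-1)(K-1)$. We show that whether $K$ can be removed depends on the channel.

On the binary-input Gaussian channel it can. Every transmitted bit of every such graph has error probability at least $2^{-O(l(J-1)^l)}$, for every $l$.

On the binary symmetric channel it cannot. There is an absolute constant $c>0$ such that, for every $K$, every rate below capacity and every large $l$, some graph with $J=3$ gives all transmitted bits error probability at most $2^{-K^{cl}}$. This graph is built for the given $l$ and has punctured nodes. Without puncturing, we obtain the same decay for one nontrivial bit of a graph with $J=5$, with no guarantee on the rate.

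## I. Introduction

A high-throughput decoder can afford few iterations, so it matters how quickly the bit error rate (BER) of a low-density parity-check (LDPC) code can fall with the number of iterations $l$. With bounded degrees, the decay is at best of the form $2^{-a2^{bl}}$. The exponent $b$ determines, to first order, how many iterations a very small target BER requires.

For cycle-free computation graphs, $b$ is known. Building on Gallager's work [1], Lentmaier et al. [2] proved that $(J,K)$-regular codes of large girth attain $b=\log_2(J-1)$ below the BP threshold. A matching lower bound on the BER follows by comparison with the binary erasure channel (BEC); see [3], [4]. That comparison relies on BP being optimal on a tree.

Much less is known in the presence of cycles. Sahai and Grover [5] bound the BER of any local decoder in terms of its neighborhood size, which gives $b\le\log_2((J-1)(K-1))$. Peng et al. [6] use the minimum weight of the local code instead. For the random regular ensemble of length $N$, they obtain the exponent $\log_2(J-1)$ when $l\le\theta\log_{(J-1)^5(K-1)^3}N^2$ with $\theta<1$. Beyond this range their bound also reverts to the neighborhood size, and they point out the resulting gap.

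This paper asks how far these bounds can be improved for arbitrary graphs. Equivalently, can a designer use cycles to obtain a larger exponent than a tree allows?

### A. Our Contributions

First, we prove that $b\le\log_2(J-1)$ on the binary-input additive white Gaussian noise (BI-AWGN) channel (Theorem 1). The bound holds for every graph without degree-one checks, every transmitted bit and every $l$. Together with an elementary bound for the BEC, it closes the gap in the exponent left in [6] for these two channels.

Second, we show that no bound on $b$ in terms of $J$ alone holds on the binary symmetric channel (BSC). If punctured nodes are allowed and the graph may depend on $l$, then $J=3$ suffices for $b\ge c\log_2K$ at every rate below capacity (Theorem 2). For fixed $J$, the neighborhood bound on $b$ is therefore tight up to a constant factor.

Third, we show that the bitwise bound fails on the BSC even when every node is transmitted (Theorem 3). This last result concerns a single bit, and not the average BER.

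The proof of Theorem 1 uses the subtrees known as deviations [7] or valid trees [6]. The additional step is to weaken two inputs of a check, which makes the effect of cycles second order. The constructions embed a decoding circuit in the graph. Describing circuits by factor graphs with hidden variables is standard [7], [8]. What matters here is speed: gates with $K-1$ inputs or outputs are executed in a number of iterations independent of $K$.

The closest phenomenon we know concerns linear programming decoding. Its block error probability for regular codes on the BI-AWGN channel cannot decay exponentially in $N$ (see [9]), and thresholding the channel outputs can restore exponential decay [10]. Those results concern a different decoder and do not address the number of iterations.

### B. Paper Organization

Section II fixes the model, and Section III proves the lower bound. Sections IV and V give the constructions with and without puncturing. Section VI discusses tightness, and Section VII concludes. Three lemmas are proved in the appendices.

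## II. Preliminaries

### A. Graphs and Codes

Let $J,K\ge3$. A *$(J,K)$-graph* is a finite Tanner graph without parallel edges, with variable degrees at most $J$ and check degrees between $2$ and $K$. Checks of degree one are excluded because they reveal a bit without any use of the channel.

Among the variable nodes, $N$ are *transmitted* and the others are *punctured*. A *configuration* is a binary assignment to all variable nodes that satisfies every check. The code consists of the restrictions of the configurations to the transmitted nodes. Its rate is its dimension divided by $N$.

### B. BP Decoding

We consider binary-input memoryless symmetric (BMS) channels. Let $L_v$ be the channel log-likelihood ratio (LLR) of node $v$, with $L_v=0$ if $v$ is punctured. Define the associative operation
$$x\boxplus y=2\tanh^{-1}\big(\tanh(x/2)\tanh(y/2)\big).$$
Flooding BP starts from $B^{(0)}_{c\to v}=0$ and computes, for $t\ge1$,
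$$B^{(t)}_{v\to c}=L_v+\sum_{c'\sim v,\;c'\ne c}B^{(t-1)}_{c'\to v},\qquad B^{(t)}_{c\to v}=\mathop{\boxplus}_{u\sim c,\;u\ne v}B^{(t)}_{u\to c}.$$
We say that $v$ *receives* $B^{(t)}_{c\to v}$ at time $t$. The decision is the sign of
$$B_v^{(l)}=L_v+\sum_{c\sim v}B^{(l)}_{c\to v},$$
with ties broken by a fair coin. Its error probability is denoted by $P_v(l)$.

If $x$ is a configuration, multiplying every $L_u$ by $(-1)^{x_u}$ multiplies every message at $v$ by $(-1)^{x_v}$. We may therefore assume that the all-zero word is sent. We write $L$ for a channel LLR under this assumption.

**Lemma 1.** *Let $y=x_1\boxplus\dots\boxplus x_m$.*

*(a) The sign of $y$ is the product of the signs of the $x_i$, and $\min_i|x_i|-\ln m\le|y|\le\min_i|x_i|$.*

*(b) If $m\ge2$, then $|y|\le|x_1x_2|/2$.*

*(c) Changing every $x_i$ by at most $\nu$ changes $y$ by at most $\nu$.*

*Proof.* The sign and the upper bound in (a) follow from the definition. The lower bound follows by induction from
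$$e^{-|x_1\boxplus x_2|}=\frac{e^{-|x_1|}+e^{-|x_2|}}{1+e^{-|x_1|-|x_2|}}\le e^{-|x_1|}+e^{-|x_2|}.$$
For (b) and (c) it suffices to treat $m=2$, where
$$y=\ln\cosh\tfrac{x_1+x_2}{2}-\ln\cosh\tfrac{x_1-x_2}{2}.$$
This function vanishes on both axes, its mixed derivative lies in $[0,1/2]$, and $|\partial_1y|+|\partial_2y|\le1$. ∎

### C. Notation

We write $k=K-1$, and $h_2$ is the binary entropy function. Constants hidden by $O(\cdot)$ may depend on the channel, the degrees and the rate. The constants $C_0$ and $C_1$ are absolute, and constants with subscript $\rho$ depend only on the parameter $\rho$.

## III. Performance Bounds for Arbitrary Tanner Graphs

Let
$$s_t=\sum_{i=0}^{t-1}(J-1)^i,\qquad w_l=1+Js_l=\frac{J(J-1)^l-2}{J-2}.$$
The number $w_l$ is the weight of a valid tree in [6].

**Theorem 1.** *Let $v$ be a transmitted node of a $(J,K)$-graph, let $l\ge1$, and put $w=w_l$. On every BMS channel,*
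$$P_v(l)\ge\max\left\{\tfrac12\,\mathbb P(L=0)^{w},\ \ \mathbb P\Big(-\frac1{w^2}\le L\le-\frac1{2w^2}\Big)^{2w}\right\}.\tag{1}$$
*In particular, $P_v(l)\ge\frac12\epsilon^w$ on the BEC with erasure probability $\epsilon$. On the BI-AWGN channel with noise variance $\sigma^2$,*
$$P_v(l)\ge\Big(\frac{f_\sigma}{2w^2}\Big)^{2w}\ge2^{-a\,l\,(J-1)^l},\tag{2}$$
*where $f_\sigma=\frac{\sigma}{2\sqrt{2\pi}}e^{-(\sigma^2+2)^2/(8\sigma^2)}$ and $a$ depends only on $\sigma$ and $J$.*

To force an error, we make $L_v$ negative and keep the incoming messages from outweighing it. The difficulty is that $L_v$ may return to $v$ around cycles, amplified and with its sign reversed. Part (b) of the following lemma deals with this.

**Lemma 2.** *Fix an edge $(c,v)$, an integer $t\ge0$ and a number $\eta\ge0$. The sets below do not depend on the channel output.*

*(a) There is a set $S$ of at most $s_t$ variable nodes such that $|B^{(t)}_{c\to v}|\le s_t\eta$ whenever $|L_u|\le\eta$ on $S$. For $t\ge1$, there is also such a set for $B^{(t)}_{v\to c}$.*

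*(b) There is a set $S'$ of at most $2s_t$ variable nodes such that $B^{(t)}_{c\to v}\le s_t^2\eta^2/2$ whenever $-\eta\le L_u\le0$ on $S'$.*

*Proof.* Both parts are trivial for $t=0$. We use induction and the identity $s_t=1+(J-1)s_{t-1}$.

(a) For $B^{(t)}_{v\to c}$, take $v$ together with the sets of the at most $J-1$ messages that it adds. For $B^{(t)}_{c\to v}$, take the set of any one of its arguments and apply Lemma 1(a).

(b) If $c$ has degree at least three, take the union of the sets from (a) for two arguments of $B^{(t)}_{c\to v}$. Lemma 1(b) gives the claim, whether or not these sets overlap.

If $c$ has degree two, let $u$ be its other neighbor. Take $u$ together with the sets from (b) for the messages $B^{(t-1)}_{c'\to u}$ with $c'\ne c$. This gives at most $1+2(J-1)s_{t-1}\le2s_t$ nodes. Since $L_u\le0$,
$$B^{(t)}_{c\to v}\le(J-1)s_{t-1}^2\eta^2/2\le s_t^2\eta^2/2.\qquad∎$$

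*Proof of Theorem 1.* Take $v$ and the sets from Lemma 2(a) for the messages that $v$ receives at time $l$. These are at most $w$ nodes. If all their LLRs vanish, then $B_v^{(l)}=0$. This gives the first bound in (1).

Next, let $\eta=w^{-2}$, and take $v$ and the corresponding sets from Lemma 2(b). These are at most $2w$ nodes. Suppose that every transmitted node among them has its LLR in $[-\eta,-\eta/2]$. The punctured ones have LLR zero, so the lemma applies. Since $Js_l^2<w^2$,
$$B_v^{(l)}\le-\frac\eta2+\frac{Js_l^2\eta^2}{2}<0.$$
This gives the second bound in (1).

On the BI-AWGN channel, $L$ is Gaussian with mean $2/\sigma^2$ and variance $4/\sigma^2$. Its density on $[-1,0]$ is at least $f_\sigma$, which proves (2). ∎

*Remark.* Since Theorem 1 holds graph by graph, it also bounds the average BER of any regular or irregular ensemble of $(J,K)$-graphs, for all $N$ and $l$.

## IV. Faster Decay with Punctured Nodes

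### A. Main Result

The proof of Theorem 1 needs channel LLRs near zero. The next result shows that such a condition cannot be dropped.

**Theorem 2.** *For every $\rho\ge1$ there is $c_\rho>0$ with the following property. Consider a BMS channel with $\lambda\le|L|\le\rho\lambda$ for some $0<\lambda<\infty$, and put $p=\mathbb P(L<0)$. Let $K\ge3$ and $0<R<1-h_2(p)$. For every sufficiently large $l$, there is a $(3,K)$-graph of rate at least $R$ in which every transmitted node satisfies*
$$P_v(l)\le2^{-K^{c_\rho l}}.$$
*The graph has $l^{O(1)}$ punctured nodes per transmitted node.*

The BSC is the case $\rho=1$. We first build logic gates from operations on messages. We then show that flooding BP can execute these gates, and finally we supply a shallow decoding circuit.

### B. Logic Gates from Messages

**Definition 1.** A *network* is an acyclic arrangement of the modules below. Its links carry real numbers, and each link has exactly one origin and one destination.

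- SPLIT maps $x$ to $(x,x)$.
- SUM maps $(x,y)$ to $x+y$.
- BOX maps $(x_1,\dots,x_m)$ to $x_1\boxplus\dots\boxplus x_m$, where $1\le m\le k$.
- SPREAD has $2+2r$ inputs and $r$ outputs, where $1\le r\le k$. Two inputs must carry a common value $x$. The other $2r$ must carry a common value $\kappa$ and must not lie downstream of any SPREAD. Every output equals
$$(\kappa+2\mu)\boxplus\kappa,\qquad\text{where }\ \mu=x\boxplus\underbrace{\kappa\boxplus\dots\boxplus\kappa}_{r-1}.\tag{3}$$

The *depth* is the largest number of modules on a path. A *labeling* assigns a bit to every link so that the labels at each SPLIT or SUM are equal, those at each BOX have even parity, and those at each SPREAD are zero.

Labelings will become configurations of the Tanner graph.

Fix $\rho\ge1$, an integer $M\ge K$, and a scale
$$\Lambda\ge100\rho^2\ln(2M).\tag{4}$$
A *source* is a number $\xi$ with $\Lambda/\rho\le|\xi|\le\Lambda$. A number $x$ *represents* the bit $b$ if $(-1)^bx\ge\Lambda$. The inhibition gate is
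$$\mathrm{INH}(b_0;b_1,\dots,b_m)=b_0\wedge\neg b_1\wedge\dots\wedge\neg b_m.$$

**Lemma 3.** *There are networks, independent of $\Lambda$, for the following tasks. They work for all representations of their arguments and all values of their auxiliary sources.*

*(a) Turn a source $\xi$ into a representation of its hard decision $\mathbb 1[\xi<0]$.*

*(b) Compute the XOR of at most $k$ bits.*

*(c) Compute INH for $0\le m\le M$, using $m+1$ auxiliary sources.*

*(d) COPY a bit to $r\le k$ outputs, using one auxiliary source.*

*Only (d) uses SPREAD. Every path has at most $C_\rho$ modules, with two exceptions. In (c), paths not starting at $b_0$ may have $\lceil\log_k(m+1)\rceil$ more. In (d), paths from the auxiliary source may have $\lceil\log_2 (2r)\rceil$ more.*

*In (a) and (b), any input labels extend to a labeling whose output label is their parity. In (c) and (d), any labels of the auxiliary sources extend to a labeling in which all arguments and results have label zero.*

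*Proof.* A SPLIT followed by a SUM doubles a value. To *boost* a value is to double it $\lceil\log_2(4\rho)\rceil$ times, which multiplies it by some $\Gamma\in[4\rho,8\rho)$. Put $\delta=\ln(2M)$.

From each auxiliary source $\xi$, form $\kappa=\xi\boxplus\xi$. This link has label zero whatever the label of $\xi$. By Lemma 1(a) and (4),
$$50\rho\delta\le\frac{\Lambda}{2\rho}\le\kappa\le\Lambda.$$
Each network ends with a boost. It therefore suffices to produce the correct sign with magnitude at least $\Lambda/(4\rho)$, and in particular magnitude $\kappa/2$ suffices.

Part (a) needs only the boost. Part (b) needs one BOX, whose output has magnitude at least $\Lambda-\delta$.

(c) Let $x_i$ represent $b_i$, and let $\kappa_0,\dots,\kappa_m$ come from the auxiliary sources. For $i\ge1$, form
$$g_i=\Gamma\big(\kappa_i+(x_i\boxplus\kappa_i)\big).$$
Since $|x_i|\ge\kappa_i$, the magnitude of $x_i\boxplus\kappa_i$ lies in $[\kappa_i-\ln2,\kappa_i]$. Hence $g_i\ge2\Lambda$ if $b_i=0$, and $0\le g_i\le8\rho\ln2\le\kappa_0/2$ if $b_i=1$.

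Combine the $g_i$ in a $k$-ary tree of BOX modules, and then form
$$z=(2x_0)\boxplus g_1\boxplus\dots\boxplus g_m.$$
If $b_i=1$ for some $i\ge1$, then $|z|\le\kappa_0/2$, so $\kappa_0+z\ge\kappa_0/2$. Otherwise $(-1)^{b_0}z\ge2\Lambda-\delta\ge3\kappa_0/2$, so $(-1)^{b_0}(\kappa_0+z)\ge\kappa_0/2$. In both cases $\kappa_0+z$ is as required.

(d) Let $x$ represent $b$. Split $x$ into two copies and $\kappa$ into $2r$ copies, and apply SPREAD. In (3) we have $(-1)^b\mu\ge\kappa-\delta$, so $(-1)^b(\kappa+2\mu)\ge\kappa-2\delta$. Every output thus has sign $(-1)^b$ and magnitude at least $\kappa-3\delta\ge\kappa/2$.

The path lengths can be read from the constructions. For the labelings in (c) and (d), give label zero to every link other than the copies of the auxiliary sources. ∎

### C. Proof of the Main Result

We need two intermediate results. The first says that flooding BP can evaluate a network, even though messages travel in both directions on every edge.

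**Lemma 4.** *Let $\mathcal N$ be a network of depth $D$ with $S$ modules, $N$ inputs and $N$ outputs. Suppose that every output is produced by a BOX with two inputs. For every $l\ge15D$, there is a $(3,K)$-graph with transmitted nodes $1,\dots,N$ and $O(Sl)$ punctured nodes such that, for all finite channel LLRs,*
$$B_v^{(l)}=L_v+\mathcal N_v(L_1,\dots,L_N),\qquad v=1,\dots,N.$$
*Its code contains every word $x$ for which some labeling gives both the $v$th input and the $v$th output the label $x_v$, for all $v$.*

The proof is in Appendix A.

**Definition 2.** A *syndrome circuit* for a linear code $\mathcal C\subseteq\mathbb F_2^N$ is a Boolean circuit with inputs $y_1,\dots,y_N$ and outputs $\hat e_1,\dots,\hat e_N$. It consists of XOR and INH gates with at most $k$ inputs and COPY gates with at most $k$ outputs. Each gate output is used once, while the $y_v$ may be read repeatedly. A signal is *null* if it equals zero whenever $y\in\mathcal C$. All outputs $\hat e_v$, and all inputs of INH and COPY gates, are required to be null.

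**Lemma 5.** *Fix $K\ge3$, $0<p<1/2$ and $0<R<1-h_2(p)$. For every sufficiently large integer $a$ and every integer $1\le q\le2^{a/2}$, there are a linear code of some length $N$ and rate at least $R$, and a syndrome circuit for it, with the following properties.*

*(a) The depth is at most $C_0qa/\log_2K+O(a)$.*

*(b) There are at most $2^{O(a)}N$ gates, and each input is read at most $2^{O(a)}$ times.*

*(c) If the $y_v$ are independent Bernoulli$(p)$ variables, then $\mathbb P(\hat e_v\ne y_v)\le2^{-2^{(a-1)q}}$ for every $v$.*

The proof is in Appendix B.

*Proof of Theorem 2.* Channel symmetry gives $0<p<1/2$. Take the code $\mathcal C$ and the circuit of Lemma 5, with $a$ and $q$ chosen below. Let $M=K$, and fix an integer $A\ge1$ for which $\Lambda=2^A\rho\lambda$ satisfies (4).

We build a network. Double each input $L_v$ a total of $A$ times, which makes it a source. Use a tree of SPLIT modules to make as many copies as are needed. These copies provide the hard decisions $y_v$ and all the auxiliary sources. If the auxiliary sources are shared evenly among the $N$ inputs, each tree has at most $2^{O(a)}$ leaves and depth $O(a)$.

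Replace every gate by its network from Lemma 3. The $v$th output is a BOX applied to representations of $y_v$ and $\hat e_v$. It has sign $(-1)^{y_v\oplus\hat e_v}$, and its magnitude is at least
$$\Lambda-\ln2>\Lambda/2\ge|L_v|.$$

The network has at most $2^{O(a)}N$ modules and depth $D\le C'_\rho qa/\log_2K+O(a)$. Choose
$$a=\lceil2\log_2l\rceil,\qquad q=\Big\lfloor\frac{l\log_2K}{16C'_\rho a}\Big\rfloor.$$
For large $l$ we have $1\le q\le2^{a/2}$ and $15D\le l$, so Lemmas 4 and 5 both apply. The decision of BP at $v$ is $y_v\oplus\hat e_v$. For large $l$ we also have $(a-1)q\ge l\log_2K/(17C'_\rho)$. Lemma 5(c) now gives the error bound with $c_\rho=1/(17C'_\rho)$. The number of punctured nodes is $l^{O(1)}N$.

It remains to check the rate. Given $x\in\mathcal C$, label the copies of input $v$ by $x_v$, and label each circuit signal by its value on the input $x$. Since the arguments of INH and COPY are null, Lemma 3 extends this to a labeling. The $v$th output has label $x_v\oplus0=x_v$. By Lemma 4, the code of the graph contains $\mathcal C$. ∎

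## V. Faster Decay without Punctured Nodes

We now require every node to be transmitted, as in [6]. The internal nodes of a network then inject noise of their own. Even so, the bitwise bound (2) has no analogue on the BSC.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $K\ge3$ and $0<p<1/2$. For every sufficiently large $l$, there is a $(5,K)$-graph without punctured nodes, and a variable node $v$ that equals $1$ in some codeword, such that*
$$P_v(l)\le2^{-K^{cl}}$$
*on the BSC with crossover probability $p$.*

The next lemma takes the place of Lemma 4. Put $\lambda=\ln((1-p)/p)$.

**Lemma 6.** *Let $\mathcal N$ be a network of depth $D$ with one output and no SPREAD. Let $l\ge15D$ exceed a suitable absolute constant, and put $n=2\lfloor l/10\rfloor$ and $\Lambda=24\cdot3^{n-2}\lambda$. There is a $(5,K)$-graph without punctured nodes, with a node $v$ and a distinct node $u_i$ for each network input $i$, such that the following hold.*

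*(a) For every BSC output there are numbers $\xi_i$, with the sign of $L_{u_i}$ and with $\Lambda/6\le|\xi_i|\le\Lambda$, such that $|B_v^{(l)}-\mathcal N(\xi)|<\Lambda$.*

*(b) For every labeling of $\mathcal N$, there is a codeword in which $v$ equals the label of the output.*

The proof is in Appendix C.

*Proof of Theorem 3.* We decode a repetition code without using COPY. Let $m=k^h$, where $2\le h\le l$ is chosen below, and apply Lemma 3 with $\rho=6$ and $M=m$. Each auxiliary source is a separate network input. The remaining inputs are *data inputs*, which are converted to hard decisions. Signals are duplicated by SPLIT.

*Step 1: a fast selector.* For $b,d\in\{0,1\}^m$, define
$$F(b;d)=\bigoplus_{i=1}^m\mathrm{INH}(d_i;b_1,\dots,b_{i-1})=d_1\oplus\dots\oplus d_{i^*},$$
where $i^*$ is the first index with $b_{i^*}=1$, or $i^*=m$ if there is none. In particular, $F(b;b)$ is the OR of the $b_i$.

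We compute $F$ in the manner of a carry-lookahead adder. Divide the indices into $k$ consecutive blocks of equal size, and compute the selector $F_j$ of each block recursively. Then
$$F=\bigoplus_{j=1}^k\mathrm{INH}\big(F_j;\ \text{all }b_i\text{ in blocks }1,\dots,j-1\big).$$
Each $d_i$ is used once. Each $b_i$ is used at most $hk$ times, so its copies can be made in depth $O(\log l)$. A path enters an INH gate other than through its first argument at most once. By Lemma 3, the depth of $F$ is therefore at most an absolute multiple of $h$, plus $O(\log l)$.

*Step 2: preliminary estimates.* The majority of three bits is
$$z_1\oplus\mathrm{INH}(z_1\oplus z_2;z_2\oplus z_3).$$
On independent inputs it maps the error probability $\pi$ to $3\pi^2-2\pi^3$. Starting from $p<1/2$, the iterates tend to zero doubly exponentially. Hence $O(\log l)$ levels of majorities, on disjoint sets of data inputs, give independent estimates $z_{g,i}$ for $0\le g,i\le m$, each wrong with probability $\pi\le1/(4(m+1))$.

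*Step 3: the first unanimous row.* Using $F$, compute
$$o_g=\bigvee_{i=1}^m(z_{g,i-1}\oplus z_{g,i}),$$
which is zero exactly when row $g$ is constant. Then compute
$$f=F\big((o_{g-1}\oplus o_g)_{g=1}^m;\ (z_{g-1,0}\oplus z_{g,0})_{g=1}^m\big).$$
The output is $z_{0,0}\oplus(o_0\wedge f)$, where $o_0\wedge f=\mathrm{INH}(o_0;o_0\oplus f)$.

Suppose that some row is constant, and let $g^*$ be the first such row. If $g^*=0$, the output is $z_{0,0}$. Otherwise $o_0=1$ and $f=z_{0,0}\oplus z_{g^*,0}$, so the output is $z_{g^*,0}$.

An error therefore requires that every row contain a wrong estimate, or that some row be entirely wrong. This has probability at most
$$\big((m+1)\pi\big)^{m+1}+(m+1)\pi^{m+1}\le2^{-m}.$$

*Step 4: the graph.* The network has depth $D\le C_1h+O(\log l)$, with $C_1\ge1$. Take $h=\lfloor l/(16C_1)\rfloor$. For large $l$, Lemma 6 applies. Its scale $\Lambda$ satisfies (4), because $\Lambda$ is exponential in $l$ and $\ln m=O(l)$.

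The network output has magnitude at least $\Lambda$, so $B_v^{(l)}$ has the same sign. The hard decisions of the inputs are those of distinct channel outputs, and so they are independent. Thus $P_v(l)\le2^{-k^h}$. Since $k\ge\sqrt K$, the bound follows with $c=1/(33C_1)$.

Finally, if all data inputs equal $1$, then every argument of every INH gate is zero and the output is $1$. By Lemma 3 these values extend to a labeling, and Lemma 6(b) gives the required codeword. ∎

## VI. Discussion on the Tightness of the Bounds

Fix a channel and $0<R<1$. Let $P_l^*$ be the infimum of the BER after $l$ iterations, averaged over the transmitted bits, among all $(J,K)$-graphs of rate at least $R$. Puncturing is allowed. The best exponent is
$$b^*=\limsup_{l\to\infty}\frac1l\log_2\log_2\frac1{P_l^*}.$$

**Corollary 1.** *(a) On the BEC with $\epsilon>0$ and on the BI-AWGN channel, $b^*\le\log_2(J-1)$. Equality holds if $R\le1-J/K$ and the noise is below the BP threshold of the $(J,K)$-regular ensemble.*

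*(b) There is an absolute constant $c>0$ such that, on the BSC with $0<p<1/2$ and $R<1-h_2(p)$,*
$$c\log_2K\le b^*\le\log_2\big((J-1)(K-1)\big).$$

*Proof.* The inequality in (a) is Theorem 1. For equality, regular graphs of arbitrarily large girth exist [1]. Below the threshold, those with cycle-free computation graphs have BER at most $2^{-a_0(J-1)^l}$ for some $a_0>0$ and all large $l$ [2].

The lower bound in (b) is Theorem 2. The upper bound is the neighborhood argument of [5], [6]. The value $B_v^{(l)}$ depends on at most $n_l=O(((J-1)(K-1))^l)$ channel outputs. If a codeword $x$ has $x_v=1$, then the error patterns $0$ and $x$ give opposite values of $B_v^{(l)}$. Hence $P_v(l)\ge\frac12p^{n_l}$. At least $RN$ transmitted bits admit such a codeword. ∎

*Remark.* Consider a BMS channel with finitely many outputs and finite LLRs. If some output has LLR zero, Theorem 1 applies, and otherwise Theorem 2 applies. Thus, for fixed $J$ and small $R$, the exponent $b^*$ stays bounded as $K\to\infty$ if and only if the channel has an output with LLR zero.

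*Remark.* Take a BI-AWGN channel, and use a graph from Theorem 2 designed for its hard decisions. Given the hard decisions, BP has BER at most $2^{-K^{cl}}$. Given the exact LLRs, BP on the same graph has BER at least $2^{-al2^l}$. When $K^c>2$ and $l$ is large, discarding the soft information improves the decoder.

## VII. Conclusion

On the BEC and the BI-AWGN channel, no arrangement of cycles lets flooding BP exceed the tree exponent $\log_2(J-1)$. On the BSC, graphs with punctured nodes reach an exponent of order $\log K$ at every rate below capacity, and individual bits do so without puncturing.

The constructions show the limits of lower bounds and are not practical codes. Their constants are small, so $K$ must be very large before they overtake a tree, and each graph is designed for one value of $l$.

We have not determined whether the average BER on the BSC can exceed the tree exponent at positive rate without puncturing. The exact value of $b^*$ on the BSC, and the necessity of the factor $l$ in (2), also remain open.

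## Appendix A: Proof of Lemma 4

A *wire of length $n$* between two variable nodes is a path through $n$ checks of degree two and $n-1$ new variable nodes. In this appendix all new nodes are punctured. A wire then delays messages by $n$ iterations in each direction without changing them.

**The modules.** Each module becomes a subgraph with one variable node, called a *port*, for each input and output. A port has one edge inside the module and one wire outside. At a given time:

- an *input* is the message that an input port receives from outside;
- an *output* is the message that an output port receives from inside;
- *feedback* is the message that an output port receives from outside.

A BOX is one check adjacent to its ports. A SPLIT or SUM is one variable node joined to its three ports by wires of length one. With zero feedback, these subgraphs apply their function to the inputs at each time $t$ and deliver the result at time $t+\Delta$. The delay is $\Delta=1$ for BOX and $\Delta=2$ for SPLIT and SUM.

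A SPREAD has two central checks $c_1,c_2$. For $j=1,2$, the $j$th $x$-port is joined by a wire of length two to a variable node $z_j$ adjacent to $c_j$. For each $i=1,\dots,r$, we add:

- a variable node $p_i$ adjacent to $c_1$ and $c_2$;
- a variable node $q_i$, joined by wires of length one to $p_i$ and to a $\kappa$-port;
- a variable node $n_i$, joined by a wire of length four to another $\kappa$-port;
- a check $c'_i$ adjacent to $q_i$, $n_i$ and the $i$th output port.

All variable degrees are at most three, and all check degrees lie between $2$ and $K$.

Suppose that the feedback is zero and that all inputs vanish before time $t$. Suppose also that the $x$-ports receive $x$ at time $t$, and that the $\kappa$-ports receive $\kappa$ at times $t,\dots,t+3$. The check $c'_i$ sends zero to $q_i$, because the output port sends it zero. The other messages evolve as follows.

| Time | Messages received |
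|---|---|
| $t+1$ | Each $q_i$ receives $\kappa$ from its port. |
| $t+2$ | Each $p_i$ receives $\kappa$, and each $z_j$ receives $x$. The central checks still send zero. |
| $t+3$ | Each $p_i$ receives $\mu$ from each central check. |
| $t+4$ | Each $q_i$ receives $2\mu$ from $p_i$ and $\kappa$ from its port. Each $n_i$ receives $\kappa$. |
| $t+5$ | Each output port receives $(\kappa+2\mu)\boxplus\kappa$. |

Before time $t+5$ the outputs are zero, because $n_i$ sends zero to $c_i'$. This last fact uses only that the inputs vanish before time $t$. Thus SPREAD has delay $\Delta=5$.

**Assembly.** Assign each module $X$ a level $j(X)\in\{1,\dots,D\}$, strictly increasing along links, with the output BOX modules at level $D$. Define its start and finish times by
$$t_X=l-1-7(D-j(X)),\qquad t'_X=t_X+\Delta_X.$$
Since $l\ge15D$, every $t_X$ exceeds $l/2$.

A link from $X$ to $Y$ becomes a wire of length $t_Y-t'_X\ge2$. If network input $v$ enters $X$, join the transmitted node $v$ to that port by a wire of length $t_X$. Identify the port of the $v$th network output with $v$ itself. The result is a $(3,K)$-graph with $O(Sl)$ punctured nodes.

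**No message arrives early.** We claim that every module $X$ satisfies the following.

1. Its inputs vanish before time $t_X$.
2. Unless $X$ is an output BOX, its feedback vanishes up to time $t'_X+4$.
3. Its checks send zero up to time $t_X$, and its outputs vanish before time $t'_X$.

We prove the three statements together by induction on the time $t$.

For statement 1, let $t<t_X$. A wire from a transmitted node is longer than $t$, so it delivers zero. A wire from another module delivers an output from before that module's finish time, which is zero by statement 3.

For statement 2, let $t\le t'_X+4$. The feedback is a message that a port of a later module $Y$ received from inside $Y$ at a time at most $t-2\le t'_X+2\le t_Y$. It is zero by statement 3.

For statement 3, the messages inside $X$ at time $t$ depend only on earlier inputs and feedback. The claim follows from statements 1 and 2 and the delays found above. An output BOX does get a nonzero message from $v$. However, each message it sends involves at least one of its two inputs, so statement 3 holds for it as well.

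**The values.** The transmitted node $v$ receives zero from its output BOX before time $l$. It therefore sends $L_v$ into its wire in iterations $1,\dots,l$.

By statement 2, feedback does not affect the outputs of a module up to time $t'_X+3$. The output of an output BOX does not depend on feedback at all. Induction on the level now shows two things. Every input of $X$ has its network value at time $t_X$. Every input not downstream of a SPREAD keeps that value through time $t_X+3$, which is what the $\kappa$-ports require.

Hence $v$ receives $\mathcal N_v(L_1,\dots,L_N)$ from its output BOX at time $l$. The message that $v$ receives on its wire at time $l$ left the module $X$ at the far end at time $l-t_X<t_X$, so it is zero. This proves the formula for $B_v^{(l)}$.

Finally, take a labeling as in the statement. Give the nodes of each link, SPLIT and SUM the corresponding label, and give all nodes of each SPREAD the value zero. This is a configuration in which $v$ equals $x_v$. ∎

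## Appendix B: Proof of Lemma 5

We use Elias's iterated product construction [11], with a component code decoded from orthogonal checks as in [12].

**Wide gates.** For $m\le k$ null signals,
$$\bigwedge_{i=1}^mb_i=\mathrm{INH}(b_1;b_1\oplus b_2,\dots,b_{m-1}\oplus b_m),\qquad\bigvee_{i=1}^mb_i=\bigoplus_{i=1}^m\mathrm{INH}(b_i;b_1,\dots,b_{i-1}).$$
Including COPY gates, each expression has depth at most three and $O(m)$ gates, and all its signals are null.

Using $k$-ary trees, we can therefore compute the AND or OR of $n$ null signals, make $n$ copies of a null signal, or compute the XOR of $n$ arbitrary signals. Each operation takes depth at most $3\lceil\log_kn\rceil$ and $O(n)$ gates.

**The first component.** Fix $R<R_0<1-h_2(p)$. By Elias's coding theorem [13], there is $E>0$ with the following property. For every large $n_0$, some linear code $\mathcal C_0$ of length $n_0$ and rate at least $R_0$ has block error probability at most $2^{-En_0}$ under minimum-weight syndrome decoding. Take $n_0=\lceil12a/E\rceil$.

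Each bit of the error estimate is a function of at most $n_0$ syndrome bits, and it vanishes at the zero syndrome. Its algebraic normal form is thus an XOR of at most $2^{n_0}$ nonempty ANDs. An identically zero bit can be computed as $y_v\oplus y_v$. This gives a syndrome circuit of depth $O(a)$ with $2^{O(a)}$ gates.

**The second component.** Let $\tau=2^a$ and $Q=\tau^3$. The positions of $\mathcal C_1$ are the points of the plane $\mathbb F_Q^2$. Choose $\tau^2$ slopes and divide them into $\tau$ groups of size $\tau$. Impose even parity on every line with a chosen slope. The rate is at least $1-\tau^2Q/Q^2=1-1/\tau$.

The decoder flips a point if, for some group, all $\tau$ lines through that point with slopes in the group are violated. It corrects every pattern of fewer than $\tau$ errors, because two lines through a point have no other point in common. Indeed, fewer than $\tau$ chosen lines through a correct point are violated, so that point is not flipped. Fewer than $\tau$ chosen lines through a wrong point are satisfied, so one of the $\tau$ groups is entirely violated.

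**The product.** Let $\mathcal C=\mathcal C_0\otimes\mathcal C_1^{\otimes q}$, with axes $0,\dots,q$. Its rate is at least $R_0(1-q/\tau)\ge R$ for large $a$.

Stage $0$ decodes every fiber along axis $0$ and produces an estimate $\hat e$. For $j=1,\dots,q$, stage $j$ applies the decoder of $\mathcal C_1$ to every fiber of $y\oplus\hat e$ along axis $j$ and adds the flips to $\hat e$. Such a stage has five steps:

1. Copy each $\hat e_v$ to $\tau^2+1$ signals.
2. Compute each line parity as an XOR of $Q$ circuit inputs and $Q$ estimates.
3. Copy each parity to the $Q$ points of its line.
4. At each point, compute an OR of $\tau$ ANDs of $\tau$ parities.
5. Add the result to $\hat e_v$.

If $y\in\mathcal C$, all parities and estimates vanish. Thus only null signals enter COPY and INH gates.

Every wide gate in these steps has width at most $2Q=2^{3a+1}$. For $a\ge\log_2K$, a stage therefore has depth at most $C_0a/\log_2K$. It uses $O(\tau^2N)$ gates and reads each input $\tau^2$ times. Together with stage $0$, this proves (a) and (b).

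**The error probability.** Let $\pi_j$ be the largest probability that a position has $\hat e_v\ne y_v$ after stage $j$. Then $\pi_0\le2^{-12a}=Q^{-4}$.

After stage $j-1$, the residual error at a position depends only on inputs that share its coordinates $j,\dots,q$. The residual errors in a fiber along axis $j$ are therefore independent. By induction $\pi_{j-1}\le Q^{-4}$, and
$$\pi_j\le\binom{Q^2}{\tau}\pi_{j-1}^{\tau}\le(Q^2\pi_{j-1})^\tau\le\pi_{j-1}^{\tau/2}.$$
Hence $\pi_q\le2^{-(\tau/2)^q}$, which is (c). ∎

## Appendix C: Proof of Lemma 6

All nodes are now transmitted, so every LLR equals $\pm\lambda$. Distances are measured by the number of checks on a path.

**Construction.** Unroll $\mathcal N$ into a formula with one leaf for each path from an input to the output. Every module has at most two outputs, so each input gives rise to at most $2^D$ leaves.

Represent the formula by a Tanner tree with one variable node for each leaf, SUM and BOX. A BOX node is joined to its arguments by one check. A SUM node is joined to each argument by a check of degree two. The root is $v$, and every leaf is at distance at most $D$ from it.

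For each input $i$, add the following:

- two variable nodes $u_i,u'_i$ joined by four distinct checks of degree two;
- a wire of length $n$ from $u_i$ to the root of a binary tree of depth at most $D$, whose edges are wires of length one and which has one leaf for each formula leaf of input $i$;
- a *long wire* from each leaf of this binary tree to the corresponding formula leaf.

Choose each long wire so that the route from $u_i$ through it to $v$ has length exactly $l-n$. Since $4n+3D\le l$, every long wire has length at least
$$l-2n-2D\ge2n+D.\tag{5}$$

The nodes $u_i$ and $u'_i$ have degrees five and four, and all other variable nodes have degree at most three. Given a labeling, assign the label of input $i$ to all nodes added for it, and assign each formula node the label of its link. This is a codeword, which proves (b).

**The sources.** Fix $i$ and write $u=u_i$ and $u'=u'_i$. Let $\alpha_t$ be the message that $u$ receives at time $t$ from each of the four checks, and let $r_t$ be the message it receives from its wire. For $t\le n$, the message $r_t$ is a sum of $t$ channel LLRs, so $|r_t|\le t\lambda$.

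The update rules give $\alpha_0=0$ and $\alpha_{t+2}=L_{u'}+3(L_u+r_t+3\alpha_t)$. Since $n$ is even,
$$\alpha_n=3^{n-2}\sum_{j=0}^{n/2-1}9^{-j}\big(3L_u+L_{u'}+3r_{2j}\big).$$
The number $3L_u+L_{u'}$ has the sign of $L_u$ and magnitude $2\lambda$ or $4\lambda$. The sum of the weights $9^{-j}$ lies in $[1,9/8]$, and
$$\sum_j9^{-j}\,3|r_{2j}|\le6\lambda\sum_{j\ge1}j\,9^{-j}=\tfrac{27}{32}\lambda.$$
So $\alpha_n$ has the sign of $L_u$, and $|\alpha_n|/(3^{n-2}\lambda)$ lies in $[1,5.5]$.

Let $\xi_i=L_u+4\alpha_n$, the message that $u$ sends into its wire in iteration $n+1$. For every noise pattern, $\xi_i$ has the sign of $L_u$ and satisfies $\Lambda/6\le|\xi_i|\le\Lambda$.

**Propagation.** Follow this message along a route to a formula leaf. It reaches distance $j$ from $u_i$ at time $n+j$. Every node on the route adds its own LLR, and every branching node also adds the message from its other child.

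Branching nodes are passed by time $2n+D$. By (5), the messages from the other children then involve only the binary tree and its long wires. That subgraph is a tree whose checks all have degree two, so these messages are sums of LLRs of distinct nodes. There are at most $2^D$ routes, each with at most $l$ variable nodes. Therefore a formula leaf at distance $j$ from $v$ sends, in iteration $l-j+1$, a value within $2^Dl\lambda$ of $\xi_i$.

Inside the formula, a message toward the root depends only on the messages from the children and the LLR of the sending node. By Lemma 1(c), each level turns an error bound $\nu$ into at most $2\nu+\lambda$. Hence
$$|B_v^{(l)}-\mathcal N(\xi)|\le2^D(2^Dl+1)\lambda\le2l\,4^{l/15}\lambda.$$
Since $\Lambda\ge24\cdot3^{l/5-4}\lambda$ and $3^{1/5}>4^{1/15}$, this is less than $\Lambda$ once $l$ exceeds an absolute constant. This proves (a). ∎
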